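# A Square-Root Curse of Dimensionality for Lipschitz Average-Cost Control with Curved Costs

Claude

*Autonomous unpublished manuscript*

We consider average-cost Markov decision processes in which an action mixes finitely many transition distributions that can be simulated, and the cost is strongly convex in the action relative to entropy. We assume that the optimality equation has a bounded solution. We show that state aggregation, combined with nested simulation, attains arbitrarily small performance loss on a fixed partition. The approximation error affects only the amount of computation. For Lipschitz models with Lipschitz differential cost functions on the $d$-dimensional cube, the simulation budget needed for a sufficiently small loss $\epsilon$ is $\epsilon^{-\Theta(\sqrt d)}$. Without the convexity condition, it is $\epsilon^{-\Omega(d)}$. More generally, we determine this budget, up to a constant in the exponent, on every compact state space of polynomial metric entropy.

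*Key words:* state aggregation; discretization; average cost; rollout; query complexity

## 1. Preliminaries.

Consider a Markov decision process (MDP) with a standard Borel state space $\mathcal S$. Each state $x$ has $A$ *base distributions* $p_1(\cdot|x),\dots,p_A(\cdot|x)$ over $\mathcal S$. An action is a probability vector $u$ in a compact convex set $\mathcal U_x\subset\Re^A$. It incurs a bounded cost $g_u(x)$, continuous in $u$, and the next state is drawn from $\sum_i u_ip_i(\cdot|x)$. All functions, sets, and minimizing actions are taken to be measurable.

Let $(P_ih)(x)$ be the expectation of $h$ under $p_i(\cdot|x)$. The dynamic programming operator is

$$(Th)(x)=\min_{u\in\mathcal U_x}\Big(g_u(x)+\sum_i u_i(P_ih)(x)\Big).$$

For a policy $\mu$, we write $P_\mu$ for its transition operator and $T_\mu h=g_\mu+P_\mu h$. If a scalar $\lambda^*$ and a bounded function $h^*$ solve the optimality equation $Th^*=h^*+\lambda^*$, then $\lambda^*$ is the minimal average cost and $h^*$ is called a differential cost function.

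We say that costs have *curvature* $\tau>0$ if, for every $x$,

$$u\mapsto g_u(x)-\tau\sum_i u_i\log u_i\quad\text{is convex on }\mathcal U_x .$$

Entropy-regularized MDPs have this property, as do dynamic logit models (Rust [17]). So does any MDP whose cost is $\sigma$-strongly convex in $u$ and whose actions have all components at least $u_{\min}>0$, with $\tau=\sigma u_{\min}$. We measure costs in units of $\tau$, so that $\tau=1$.

A *simulator call* at any chosen state $x$ returns $\mathcal U_x$, the function $u\mapsto g_u(x)$, and an independent sample from each base distribution. A *controller* is a randomized algorithm with memory. In each period $t$ it observes the state $x_t$, makes simulator calls, and selects an action $u_t$. Its *loss over $N$ periods* is

$$\frac1N\,E\sum_{t=0}^{N-1}g_{u_t}(x_t)-\lambda^* .$$

A bound on this loss that holds for all initial states also bounds the long-run average loss of the controller restarted every $N$ periods.

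## 2. Preview of results.

Let $\mathcal S$ be partitioned into $K$ cells, and let $\Phi r$ be the function equal to $r_k$ on the $k$th cell. Suppose that $\min_r\|h^*-\Phi r\|_\infty\le\Delta$. For finite communicating MDPs, Van Roy [22] showed that fixed points of approximate value iteration, weighted by the invariant distribution, lose at most $2\Delta$ per period plus an exploration term. He asked whether such ideas can reduce the granularity needed to attain a given loss in a continuous state space. A bound proportional to $\Delta$ calls for on the order of $\epsilon^{-d}$ cells when $h^*$ is Lipschitz on $[0,1]^d$.

We will show that, with curved costs, $\Delta$ can be removed from the bound. Suppose that $A$, $|g|$, and the span of $h^*$ are bounded by constants. For small $\epsilon$ and $N\le e^{1/\epsilon}$, Theorem 5.1 provides a controller with

$$\text{loss}\le\epsilon+\frac{K\epsilon^{-O(1)}}{N}. \tag{1}$$

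If $\Delta\le\epsilon^{1/D}$ for an integer $D\geq1$, it makes $\epsilon^{-O(D)}$ calls per period. It is given the partition, but no estimate of $h^*$ or $\lambda^*$.

There is therefore a trade-off between cells and simulation. Let $\mathcal S$ be a compact metric space, and let $K(\Delta)$ be the number of closed balls of radius $\Delta$ needed to cover it. If $h^*$ is 1-Lipschitz, the best balance is described by

$$\Gamma(\epsilon)=\min_{D\in\{1,2,\dots\}}\Big(\log K(\epsilon^{1/D})+D\log\frac1\epsilon\Big). \tag{2}$$

Our main result, Theorem 6.1, states that no method does substantially better. Whenever $\log K(\Delta)$ is polynomially bounded in $1/\Delta$, the logarithm of the budget needed for a small loss $\epsilon$ is $\Theta(\Gamma(\epsilon))$. The lower bound holds even when costs and transitions are Lipschitz as well.

On the cube, the best choice is $D\approx\sqrt d$. Cells of width $\epsilon^{1/\sqrt d}$ suffice, and the budget is $\epsilon^{-\Theta(\sqrt d)}$. Proposition 7.1 shows that an exponent linear in $d$ returns when curvature is dropped.

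The constants in our exponents are large. These are results about complexity, and we do not claim that the controller is practical.

## 3. State aggregation and simulation.

Error bounds for discretization go back at least to Whitt [23]. Chow and Tsitsiklis [6, 7] established exponents linear in $d$ for deterministic algorithms that approximate the whole cost-to-go function. Rust [18] removed the dimension from the exponent by randomization, assuming finitely many actions and bounded, Lipschitz transition densities. We assume no densities. Dong et al. [8] attain a constant multiple of Van Roy's bound with a tractable learning algorithm. Their algorithm needs neither a simulator nor curvature, and its loss bound remains proportional to the approximation error.

Another line of work simulates from the current state without discretizing (Kearns et al. [12], Grill et al. [11], Beck et al. [2], Meunier et al. [15]; see also [25]). The bounds in [11] and [15] exploit entropy regularization and are polynomial in $1/\epsilon$. They concern a fixed discount factor $\alpha$, and they are not polynomial in $1/(1-\alpha)$. A reduction from average cost requires $1/(1-\alpha)$ to be of order $1/\epsilon$.

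The idea that a rough approximation can be corrected by further computation is due to Sinclair and Jerrum [19]. Rohatgi et al. [16] apply it to entropy-regularized decisions on a deterministic tree, given approximate values. There, an exponential change of variables makes the optimality equation linear (Todorov [21]). In our setting the equation is nonlinear, the values are unknown, and there is no final period from which to compute them backward.

Our construction borrows several devices:

- Nested rollouts appear in Yan et al. [24], and rollouts of geometric length underlie $\lambda$-policy iteration (Bertsekas and Ioffe [3]).
- Lemma 4.3 is related to the quadratic convergence of entropy-regularized policy iteration (Cen et al. [4], Liu et al. [14]). We need a one-sided form with no dependence on a discount factor.
- Raising optimistic values along the controlled trajectory follows Barto et al. [1] and Strehl et al. [20].
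- Hiding a tree in a random graph is a standard technique in property testing (Goldreich and Ron [10]).

## 4. Nested rollouts.

Call a policy $\mu$ *$\eta$-greedy* for a bounded function $W$ if each $\mu(x)$ minimizes $g_u(x)+u^Tq$ for some vector $q$ with $\max_i|q_i-(P_iW)(x)|\le\eta$. Curvature enters the upper bound only through the following lemma.

**LEMMA 4.1.** *If $\mu$ is $\eta$-greedy for $W$, then $T_\mu W\le TW+2\eta$. If, in addition, $\bar h$ is bounded and $T\bar h\le\bar h$, then*

$$P_\mu e^{W-\bar h}\ge e^{T_\mu W-\bar h-2\eta}.$$

PROOF. The first claim is immediate. For the second, fix $x$, let $u=\mu(x)$, and let $\bar u$ attain the minimum in $(T\bar h)(x)$. Write $g_w(x)+w^Tq=c(w)+\phi(w)$, where $\phi(w)=\sum_iw_i\log w_i$ and $c$ is convex. For $s\in(0,1]$, optimality of $u$ gives

$$0\le c(\bar u)-c(u)+\frac{\phi(u+s(\bar u-u))-\phi(u)}{s}.$$

As $s\downarrow0$, the quotient tends to $\phi(\bar u)-\phi(u)-\mathrm{KL}(\bar u\|u)$, where $\mathrm{KL}$ denotes relative entropy. This yields the familiar three-point inequality (Chen and Teboulle [5]):

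$$g_u(x)+u^Tq\le g_{\bar u}(x)+\bar u^Tq-\mathrm{KL}(\bar u\|u).$$

Let $f_i=(P_i(W-\bar h))(x)$. Then

$$\begin{aligned}(T_\mu W)(x)-2\eta&\le (T\bar h)(x)+\bar u^Tf-\mathrm{KL}(\bar u\|u)\\&\le\bar h(x)+\log\sum_iu_ie^{f_i}\\&\le\bar h(x)+\log (P_\mu e^{W-\bar h})(x),\end{aligned}$$

where the last two steps use Jensen's inequality. □

Fix $M\ge2$ with $A\le M$ and $|g|\le M$. Fix also $\epsilon\in[1/M,1]$ and $\Delta\in[1/M,M]$. Let

$$\ell=\min\{\Delta,1/16\},\qquad \kappa=\frac{\sqrt\ell}{9\Delta},\qquad n_j=\frac{\ell}{4M}(1+\kappa)^j .$$

Let $J$ be the first index with $n_J\ge20\Delta/\epsilon$, and let $\eta=\ell/(4+4n_J)$. We have $n_0\ge1/(64M^2)$, $n_J\le40M^2$, and $\log(1+\kappa)\ge\frac1{36}\log(1+1/\Delta)$. Hence

$$J\le\frac{36\log(2560M^4)}{\log(1+1/\Delta)}. \tag{3}$$

For the rest of this section, fix $F=\Phi r$ with $r\in[0,M]^K$, and a scalar $\lambda$ with $|\lambda|\le2M$. Subtract $\lambda$ from all costs, including those in $T$ and $T_\mu$.

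The quantities below are computed by sampling. To treat them as functions, attach an independent random seed to each state produced by the simulator or by the real system. The seed determines the outcome of all sampling done for that state, including the seeds of the states sampled. A state and its seed form a state of a larger MDP, in which costs and cells ignore the seed and every transition draws a new one. We work in this larger MDP.

We define functions $W_j$ and increasing sets $\mathcal B_j$ of *flagged* states. Let $W_0=F+\ell$ and $\mathcal B_0=\emptyset$. Level $j\geq1$ is computed at a state $x$ as follows. The integers $m$ and $m'$ will be chosen in §5.

1. For each $i$, estimate $(P_iW_{j-1})(x)$ by an average $q_i$ of $m$ samples. Let $\mu_j(x)$ minimize $g_u(x)+u^Tq$.
2. A *rollout* starts at $x$, follows $\mu_j$, and accumulates costs. Before each action it stops if the current state $y$ is in $\mathcal B_{j-1}$, and otherwise stops with probability $1/(1+n_j)$. On stopping it pays $F(y)$. Let $V_j(x)$ be its expected total cost. Estimate $V_j(x)$ by the average $\tilde V_j(x)$ of $m$ rollouts, each cut off after $m'$ steps.
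3. If $x\in\mathcal B_{j-1}$ or $\tilde V_j(x)>F(x)+4\Delta$, put $x$ in $\mathcal B_j$ and let $W_j(x)=F(x)$. Otherwise let $W_j(x)=\tilde V_j(x)$.

We first analyze an *idealized* version, in which any estimate that misses its target by more than $\eta$ is replaced by the target. In this version $\mu_j$ is $\eta$-greedy for $W_{j-1}$, and $|V_j|$ and $|W_j|$ are at most $122M^3$. Further, for $j\ge1$,

$$W_j\le V_j+\eta\ \text{ everywhere},\qquad W_j\ge V_j-\eta\ \text{ outside }\mathcal B_j. \tag{4}$$

The function $V_j$ equals $F$ on $\mathcal B_{j-1}$, and elsewhere it satisfies

$$n_j(T_{\mu_j}V_j-V_j)=V_j-F. \tag{5}$$

The next lemma gives an upper bound on the Bellman residual at unflagged states. The bound shrinks by a factor of $1+\kappa$ at each level.

**LEMMA 4.2.** *For $0\le j\le J$, we have $W_j\le F+4\Delta$ everywhere, and*

$$n_j(TW_j-W_j)\le W_j-F+\ell/2\quad\text{outside }\mathcal B_j.$$

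PROOF. The first claim holds by construction. For $j=0$, the second follows from $TW_0-W_0\le4M$. For $j\ge1$, Equations (4) and (5) give, outside $\mathcal B_j$,

$$n_j(TW_j-W_j)\le n_j(T_{\mu_j}V_j-V_j+2\eta)\le W_j-F+\eta+2\eta n_j .$$

Finally, $\eta+2\eta n_j\le\ell/2$. □

The following lemma will show that a flag is evidence that $F$ is too low. Its bound does not deteriorate as the rollouts lengthen, and it allows $F$ to lie far below $\bar h$.

**LEMMA 4.3.** *If $\bar h$ is bounded, $T\bar h\le\bar h$, and $F\le\bar h$, then $V_j+\eta\le\bar h+\ell$ for $1\le j\le J$.*

PROOF. We have $W_0\le\bar h+\ell$. By Equation (4) and induction, it suffices to derive the claim at level $j+1$ from $W_j\le\bar h+\ell$. Write $W=W_j$, $\mu=\mu_{j+1}$, and $n=n_{j+1}$. Define the functions

$$a=W-F+\sqrt\ell-\ell,\qquad Y=e^{W-\bar h-\ell},\qquad U=F+a-Y+e^{-\sqrt\ell}.$$

Note that $0<Y\le1$. We will show that $U+2\eta n$ dominates $V_{j+1}$.

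First, by Lemma 4.2 and $\sqrt\ell\le1/4$, outside $\mathcal B_j$ we have

$$n(TW-W)\le(1+\kappa)(W-F+\ell/2)\le W-F+\frac\ell2+\frac{\sqrt\ell}2\le a. \tag{6}$$

Second, $Y(1-a)\le Ye^{-a}=e^{F-\bar h-\sqrt\ell}\le e^{-\sqrt\ell}$. Hence, at every state,

$$U-F\ge(1-Y)a. \tag{7}$$

Third, let $b=T_\mu W-W-2\eta$. Lemma 4.1 gives $b\le TW-W$ and $P_\mu Y\ge Ye^b\ge Y(1+b)$. Since $U$ differs from $W-Y$ by a constant,

$$T_\mu U-U=b+2\eta-(P_\mu Y-Y)\le(1-Y)(TW-W)+2\eta. \tag{8}$$

Let $U'=U+2\eta n$. Equations (6)–(8) give $n(T_\mu U'-U')\le U'-F$ outside $\mathcal B_j$. On $\mathcal B_j$ we have $a=\sqrt\ell-\ell\ge0$, so Equation (7) gives $U'\ge F$.

Now $V_{j+1}$ is the fixed point of the monotone contraction that maps $V$ to $F$ on $\mathcal B_j$ and to $(F+nT_\mu V)/(1+n)$ elsewhere. This map does not increase $U'$, so $V_{j+1}\le U'$. Finally,

$$U-\bar h=\log Y-Y+\sqrt\ell+e^{-\sqrt\ell}\le-1+\sqrt\ell+e^{-\sqrt\ell}\le\ell/2 .$$

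Therefore $V_{j+1}+\eta\le\bar h+\ell/2+2\eta n+\eta\le\bar h+\ell$. □

## 5. Using the controlled trajectory.

It remains to find suitable values of $r$ and $\lambda$. As in [22], the states visited under control determine them.

The controller starts with $r=0$ and $\lambda=-M$. In period $t$ it computes levels $1,\dots,J$ at $x_t$, performs step 1 of level $J+1$, and applies $u_t=\mu_{J+1}(x_t)$. If $x_t\in\mathcal B_J$, it adds $\Delta$ to the component of $r$ for the cell containing $x_t$. If that component then exceeds $M$, it resets $r$ to zero and adds $\epsilon/4$ to $\lambda$.

In the following statement, $T$ again refers to the original costs. Taking $(\bar\lambda,\bar h)=(\lambda^*,h^*)$ and $M=1/\epsilon$ gives Equation (1).

**THEOREM 5.1.** *There is an absolute constant $C$ with the following property. For any $M\ge2$, $\Delta>0$, $\epsilon\in[1/M,1]$, $N\le e^M$, and partition into $K$ cells, there is a controller that makes at most*

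$$M^{C\left(1+\log M/\log(1+1/\Delta)\right)}$$

*calls per period and satisfies*

$$\frac1N\,E\sum_{t=0}^{N-1}g_{u_t}(x_t)\le\bar\lambda+\epsilon+\frac{KM^C}{N}.$$

*This holds for every MDP with curvature 1, $A\le M$, and $|g|\le M$, every initial state, and every pair $(\bar\lambda,\bar h)$ such that*

$$T\bar h\le\bar h+\bar\lambda,\qquad\sup\bar h-\inf\bar h\le M,\qquad\min_r\|\bar h-\Phi r\|_\infty\le\Delta .$$

PROOF. We may replace $\Delta$ by the nearest point of $[1/M,M]$ and shift $\bar h$ so that $\inf\bar h=0$. The hypotheses imply $\bar\lambda\ge-M$. We may assume $\bar\lambda\le M$, since the bound is otherwise trivial. We first consider the idealized version.

*The parameters change rarely.* Suppose that $\lambda\ge\bar\lambda$ and $\Phi r\le\bar h$. The second condition holds whenever $r=0$. Lemma 4.3 then applies to the costs $g-\lambda$. If $x_t\in\mathcal B_J$ lies in cell $k$ and is first flagged at level $j$, then

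$$r_k+4\Delta<\tilde V_j(x_t)\le\bar h(x_t)+\ell\le\bar h(x_t)+\Delta .$$

Since $\bar h$ varies by at most $2\Delta$ over the cell, $\bar h>r_k+\Delta$ throughout the cell. The update therefore preserves $\Phi r\le\bar h\le M$, and $\lambda$ never increases again.

It follows that $\lambda\le\bar\lambda+\epsilon/4$ at all times. Thus $\lambda$ takes at most $9M^2$ values, and for each value at most $KM^2+1$ periods are flagged.

*Unflagged periods have small loss.* Let $W^{(t)}$ denote $W_J$ for the parameters in force in period $t$, and let

$$Z_t=g_{u_t}(x_t)-\bar\lambda+W^{(t+1)}(x_{t+1})-W^{(t)}(x_t).$$

If $x_t$ is unflagged, then $W^{(t+1)}=W^{(t)}$. By Lemmas 4.1 and 4.2, the expectation of $Z_t$ given the history through $x_t$ is then at most

$$\lambda-\bar\lambda+\frac{4\Delta+\ell/2}{n_J}+2\eta\le\frac\epsilon4+\frac{9\epsilon}{40}+\frac\epsilon{40}=\frac\epsilon2 .$$

In a flagged period, $Z_t=O(M^3)$. Summing over $t$ and telescoping,

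$$E\sum_{t=0}^{N-1}\big(g_{u_t}(x_t)-\bar\lambda\big)\le N\epsilon/2+O(KM^7).$$

*Sampling errors are negligible.* Cutting off a rollout changes its mean by at most $122M^3(n_J/(1+n_J))^{m'}$. Since $n_J$ and $1/\eta$ are polynomial in $M$, this is at most $\eta/2$ for some $m'$ polynomial in $M$. Every sampled quantity is then bounded by a polynomial in $M$. By Hoeffding's inequality, each estimate in the idealized run is replaced with probability at most $2\exp(-m/M^{c})$, for an absolute constant $c$.

Each level multiplies the number of calls by at most $8Am^2m'$. A period therefore takes at most $(8Am^2m')^{J+1}$ calls, and at most $A+1$ estimates are formed per call. By Equation (3), $J=O(M\log M)$. With $m=\lceil M^{c'}\rceil$, the number of estimates in $N$ periods is $\exp(O(c'M\log^2M))$.

For a large enough absolute constant $c'$, the probability that any estimate is replaced is at most $\epsilon/(4M)$. If none is replaced, the actual and idealized runs coincide. Their expected average costs thus differ by at most $\epsilon/2$. The bound on the number of calls follows from Equation (3). □

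Apart from simulation, the work per call consists of polynomially many arithmetic operations and cell lookups, and at most one convex minimization in $A$ variables.

## 6. Granularity.

Let $(\mathcal S,\rho)$ be a compact metric space of diameter at most 1. Let $\mathcal L$ be the class of MDPs on $\mathcal S$ with the following properties:

- $A=3$, the action set is the same at all states, $|g|\le1$, and costs have curvature 1.
- For each action, the cost is 1-Lipschitz in the state, and the distribution of the next state is 2-Lipschitz in the 1-Wasserstein metric.
- The optimality equation has a solution with $h^*$ 1-Lipschitz.

Define the *budget* $N(\epsilon)$ as the least integer $N\ge1/\epsilon$ for which some controller makes at most $N$ calls per period and has loss at most $\epsilon$ over $N$ periods, for every MDP in $\mathcal L$ and every initial state.

**THEOREM 6.1.** *There is an absolute constant $C$ such that, for every such space $\mathcal S$ and all sufficiently small $\epsilon$,*

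$$\log N(\epsilon)\le C\,\Gamma(\epsilon).$$

*If $\log K(\Delta)=O(\Delta^{-\beta})$ for some $\beta>0$, then also, for all sufficiently small $\epsilon$,*

$$\log N(\epsilon)\ge c_\beta\,\Gamma(\epsilon),$$

*where $c_\beta>0$ depends only on $\beta$.*

PROOF OF THE UPPER BOUND. Let $D$ attain the minimum in Equation (2), and let $\Delta=\epsilon^{1/D}$. A cover by $K(\Delta)$ balls yields a partition with $\min_r\|h^*-\Phi r\|_\infty\le\Delta$. Apply Theorem 5.1 with tolerance $\epsilon/2$, $M=2/\epsilon$, and $N=\lfloor e^{C\Gamma(\epsilon)}\rfloor$.

The controller makes $\epsilon^{-O(D)}$ calls per period. For large $C$, this is at most $N$, and the last term of the loss bound is at most $\epsilon/2$. Taking $D=\lceil2\log(1/\epsilon)\rceil$ in Equation (2) shows that $\Gamma(\epsilon)\le\log K(1/2)+O(\log^2(1/\epsilon))$. Hence the requirement $N\le e^M$ holds for small $\epsilon$. □

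The lower bound is proved in §7.

**COROLLARY 6.1.** *There are absolute constants $c,C>0$ such that, for $\mathcal S=[0,1]^d$ with the maximum norm and all $\epsilon$ below a threshold depending on $d$,*

$$\epsilon^{-c\sqrt d}\le N(\epsilon)\le\epsilon^{-C\sqrt d}.$$

PROOF. For $\Delta\le1$ we have $(2\Delta)^{-d}\le K(\Delta)\le\Delta^{-d}$, so we may take $\beta=1$. The choice $D=\lceil\sqrt d\rceil$ gives $\Gamma(\epsilon)\le3\sqrt d\log(1/\epsilon)$. Since $d/D+D\ge2\sqrt d$, we also have $\Gamma(\epsilon)\ge2\sqrt d\log(1/\epsilon)-d\log2$. □

**COROLLARY 6.2.** *If $\log K(\Delta)=\Theta(\Delta^{-\beta})$ as $\Delta\downarrow0$ for some $\beta>0$, then, as $\epsilon\downarrow0$,*

$$\log N(\epsilon)=\Theta\!\left(\frac{\log^2(1/\epsilon)}{\log\log(1/\epsilon)}\right).$$

PROOF. Let $\Lambda=\log(1/\epsilon)$. For the upper bound, take $D=\lceil\beta\Lambda/\log\Lambda\rceil$. For the lower bound, if $D\le\beta\Lambda/(2\log\Lambda)$, the first term in Equation (2) is $\Omega(\Lambda^2)$. Otherwise the second term is $\Omega(\Lambda^2/\log\Lambda)$. □

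This applies, for example, when states are 1-Lipschitz paths from $[0,1]$ to $[0,1]$ with the uniform metric, for which $\beta=1$ (Kolmogorov and Tikhomirov [13]). A grid of width $\epsilon$ on that space has $e^{\Theta(1/\epsilon)}$ cells.

## 7. A hard example.

We first show how to turn a tree whose values are hard to determine into an MDP in $\mathcal L$. We then construct the tree. The parameters $J$, $m$, and $n$ are defined anew in this section.

### From trees to MDPs.

Our trees are finite, with all leaves at the same depth. Each node has a reward $R$. It is either a *decision node*, with two children, or a *chance node*. The kind of a node and its number of children depend only on its depth.

The *value* $v$ of a leaf is its reward. The value of any other chance node is its reward plus the mean value of its children. The value of a decision node is its reward plus $\log\frac12(e^{v_1}+e^{v_2})$, where $v_1$ and $v_2$ are the values of its children. Two nodes have the same *type* if their subtrees agree up to reordering of children.

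Given a tree, attach a new copy below every leaf, and repeat indefinitely. Then shuffle the children of every node uniformly and independently. Call the result $\mathbb T$. Its shape is known, but its rewards must be read one node at a time.

**LEMMA 7.1.** *Let $\Delta\in(0,1]$, $L\ge2$, and $K(\Delta)\ge L^3$. Consider a tree with at most $L$ nodes on each root-to-leaf path, at most $L$ children per node, and at most $L^3$ types. Let its rewards lie in $[-\Delta/8,\Delta/8]$ and its values in $[0,\Delta/8]$. Let its root be a decision node of value zero whose children have values $v_1>v_2$, and put $\pi^*=e^{v_1}/(e^{v_1}+e^{v_2})$.*

*Suppose that no algorithm reading at most $2N^2$ rewards of $\mathbb T$ can name a copy of the root, together with its better child, with probability more than $\pi$. Suppose also that*

$$\pi'=\pi+16N^4L^5/K(\Delta)\le\pi^* .$$

*Then every controller making at most $N$ calls per period has loss at least $\Delta(\pi^*-\pi')^2/(2L)$ over $N$ periods, for some MDP in $\mathcal L$ and some initial state.*

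PROOF. *Construction.* Regard each leaf as having one child, of the root's type. This changes no value. Form a random graph with $b=\lfloor K(\Delta)/L^3\rfloor$ vertices of each type. Each vertex shuffles the list of its children's types, and then picks each child independently and uniformly among the vertices of the required type.

A maximal subset of $\mathcal S$ with pairwise distances greater than $\Delta$ has at least $K(\Delta)$ points. Fix as many of these points as there are vertices, call them *sites*, and match sites to vertices uniformly at random. The initial state $x_0$ is the site of a vertex of the root's type.

At a decision site $y$, let $\nu^1_y$ and $\nu^2_y$ be the point masses at its two children. At a chance site, let both be uniform over its list of children. Extend these data to $\mathcal S$ using the weights $\omega_y(x)=\max\{0,1-2\rho(x,y)/\Delta\}$, at most one of which is positive at any $x$:

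$$R(x)=\sum_y\omega_y(x)R(y),\qquad\nu_x^i=\sum_y\omega_y(x)\nu_y^i+\Big(1-\sum_y\omega_y(x)\Big)\mathbf 1_{x_0}.$$

Here $\mathbf 1_x$ is the point mass at $x$. Let $\theta=\Delta/4$. The base distributions at $x$ are $\mathbf 1_x$, $\nu_x^1$, and $\nu_x^2$. The actions are $u=(1-\theta,\theta w_1,\theta w_2)$, for probability vectors $w$, and

$$g_u(x)=\theta\Big(\sum_iw_i\log(2w_i)-R(x)\Big).$$

These costs have curvature 1 and satisfy $|g|\le1$. Write $\nu v$ for the mean value under $\nu$, and let

$$h^*(x)=-R(x)-\log\tfrac12\big(e^{\nu_x^1v}+e^{\nu_x^2v}\big),\qquad w_i^*(x)\propto e^{\nu_x^iv}.$$

Then $h^*=-v$ on the sites, and for every state and action,

$$g_u(x)+\sum_iu_i(P_ih^*)(x)-h^*(x)=\theta\,\mathrm{KL}(w\|w^*(x)). \tag{9}$$

So $h^*$ solves the optimality equation with $\lambda^*=0$.

Since $\sum_y|\omega_y(x)-\omega_y(x')|\le4\rho(x,x')/\Delta$, the functions $R(x)$ and $\nu_x^iv$ are $\frac12$-Lipschitz. Thus $g_u$ and $h^*$ are 1-Lipschitz. The transition distributions from $x$ and $x'$ are at Wasserstein distance at most $(1+4\theta/\Delta)\rho(x,x')=2\rho(x,x')$. Hence the MDP belongs to $\mathcal L$.

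*The graph looks like a tree.* To *inspect* a site is to learn its reward, its kind, and the sites of its children. Each call and each real transition can be generated from one inspection, so $2N^2$ inspections suffice.

Reveal the graph as it is inspected. A site that has not yet appeared corresponds to a uniformly drawn vertex, redrawn if that vertex has already appeared. Not counting redraws, at most $4N^2L$ vertices are drawn. Each draw equals any given earlier one with probability at most $1/b$. A repetition therefore occurs with probability at most $8N^4L^2/b\le16N^4L^5/K(\Delta)$.

Until a repetition occurs, new children occupy uniformly random unused sites, and the descendants of $x_0$ are generated exactly as in $\mathbb T$. All other inspected vertices belong to independent trees, which an algorithm can generate for itself. Outside the event of a repetition, the controlled process can thus be simulated by reading at most $2N^2$ rewards of $\mathbb T$.

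*The loss.* In each period the process moves to a child with probability $\theta$, whatever the action. Condition on the periods in which it moves. These determine when the state has the root's type. In any such period $t$, an algorithm can name the current node and a child drawn from $w_t$. So the expected weight that $w_t$ puts on the better child is at most $\pi'$. By the inequalities of Pinsker and Jensen,

$$E\,\mathrm{KL}(w_t\|w^*(x_t))\ge2(\pi^*-\pi')^2 .$$

The depth of the state's type performs a random walk on a cycle of length at most $L$, starting from zero. By the strong Markov property, no point has more expected visits in the first $N$ periods than the starting point. The expected number of periods at the root's type is therefore at least $N/L$.

Sum Equation (9) along the trajectory, and use $h^*(x_0)=0\ge h^*(x_N)$. The loss, averaged over the random MDP, is at least $2\theta(\pi^*-\pi')^2/L$. □

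### The tree.

Fix $\Delta\in(0,1]$ and integers $J\ge1$ and $k\ge2$. Let

$$\delta=\frac{\Delta}{8(J+1)},\qquad\gamma=\frac{\delta^2}{600},\qquad s=\Big\lceil\frac{20k^2}{\gamma}\Big\rceil,\qquad n=s^2,$$

$$m=\Big\lceil\frac{200}{\gamma^2}\log\frac{40(J+1)k^{(J+1)^2}}{\gamma}\Big\rceil,\qquad L=(2n+3)(m+1)^J .$$

We define three kinds of tree recursively. A lock conceals a binary *content*. A code conceals a *bit*, which can be inferred only from the contents of many locks. Opening a lock of the next level requires guessing many such bits.

- A *lock of level 0* with content $c\in\{0,1\}$ is a single node with reward $c\delta$. This node is an *open exit*.
- A *code of level $j$* begins with $n$ rounds. Each round is a layer of decision nodes followed by a layer of binary chance nodes. If the code's bit is 1, the two edges leaving each of these decision nodes are labeled $+1$ and $-1$. If the bit is 0, the edges leaving the chance nodes are labeled instead. After the rounds comes a chance node whose $4s$ children are roots of locks of level $j$. Exactly $2s+[S]$ of them have content 1, where $S$ is the sum of the labels on the path and $[S]$ is its projection onto $[-s,s]$.
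- A *stage of level $j$* is a decision node, called a *fork*, above two codes of level $j$ with bits 0 and 1. The fork's reward is chosen to give the stage value zero.
- A *lock of level $j+1$* with content $c$ consists of $m$ stages of level $j$ in succession, with a copy of the next stage attached below every leaf. Below each leaf of the last stage is one more node, an *exit*. The exit is *open* if at least $m(1/2+\gamma/10)$ of the $m$ level-$j$ codes on its path have bit 1. An open exit has reward $c\delta$.

All other rewards are zero. Our tree is one stage of level $J$.

**LEMMA 7.2.** *This tree satisfies the conditions of Lemma 7.1 on size, rewards, and values, and $\pi^*\ge1/2+\gamma/5$.*

PROOF. We show by induction that a lock of level $j$ and content $c$ has value $ca_j$ with $a_j\in[\delta/2,\delta]$, and that all its nodes have values in $[0,(j+1)\delta]$. This is clear for $j=0$.

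In a code of level $j$, the chance node that follows the rounds has value $a_j/2+a_jY/4$, where $Y=[S]/s$. Let $S$ now be a sum of $n$ independent uniform signs. A code with bit 0 has value $a_j/2$. A code with bit 1 has value $a_j/2+\gamma_j$, where $\gamma_j=\log Ee^{a_jY/4}$.

We have $\min\{z^2,1\}\ge z^2-z^4/4$, $E(S/s)^2=1$, and $E(S/s)^4\le3$. Hence $EY^2\ge1/4$. Since $Y$ is symmetric, $\gamma_j\ge\log(1+\delta^2/512)\ge\gamma$. It follows that

$$\pi_j^*=1/(1+e^{-\gamma_j})\ge1/2+\gamma/5 .$$

The nodes of a code above its locks have values in $[0,\delta]$, so the fork's reward lies in $[-\delta,0]$.

Now consider a lock of level $j+1$. All leaves of any one of its level-$j$ codes are followed by subtrees of equal value, and this value is simply added to every value in the code. By backward induction, each level-$j$ fork has value $\log(1+(e^{c\delta}-1)q)\in[0,\delta]$. Here $q$ is the probability of reaching an open exit when each remaining bit is 1 independently with probability $\pi_j^*$.

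At the first fork, Hoeffding's inequality gives $q\ge1-e^{-m\gamma^2/50}\ge1/2$. Concavity of the logarithm then gives $a_{j+1}\ge\delta/2$. Values inside the codes increase by between $0$ and $\delta$. This completes the induction, and shows that values in a stage of level $J$ lie in $[0,\Delta/8]$.

A path through a stage of level $j$ has $t_j$ nodes, where $t_0=2n+3$ and $t_{j+1}=mt_j+t_0$. So $t_J\le L$. Also $4s\le L$.

Finally, let $z_j$ be the number of types in a stage of level $j$. A node of a code above its locks is described by the bit, its depth, and a partial sum. So $z_0\le z$, where $z=3+2(2n+1)^2\le(2n+3)^3$. Inside a lock of level $j+1$, what follows a code is determined by the content, the number of the stage, the count of earlier ones, and the code's bit. Hence $z_{j+1}\le z+4m^2z_j$. Since $1+4m^2\le(m+1)^3$, we obtain $z_J\le L^3$. □

**LEMMA 7.3.** *An algorithm that reads fewer than $k^{J+1}$ rewards of $\mathbb T$ names a copy of the root, together with its better child, with probability at most $1/2+3\gamma/40$.*

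PROOF. Call the order of the two bits at a fork its *orientation*.

*A few contents reveal little.* Fix at most $k$ locks below the rounds of a shuffled code. The paths to them branch in at most $k-1$ rounds. In every other round, each group of coinciding paths receives an independent uniform sign, whichever the bit. The labels under the two bits can therefore be coupled so that the sums along each path differ by less than $2k$.

Given the sums, contents are sampled without replacement. The probability of a specified pattern is a product with one factor per lock. The denominators do not depend on the sums. Each numerator is at least $s-k\ge s/2$ and changes by less than $2k$ under the coupling. So each factor changes by a ratio of at most $1+4k/s$.

Consequently, any $k$ contents within a stage have likelihood ratio at most $e^{4k^2/s}$ between the two orientations. Distinct stages of one level are shuffled independently, and adaptive selection does not alter likelihood ratios. We conclude the following.

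(∗) Given at most $k$ adaptively selected contents of level-$j$ locks, the orientations of the level-$j$ forks are independent, and each takes either value with probability at most $1/2+k^2/s\le1/2+\gamma/20$.

*Locks are hard to open.* Let $\xi=e^{-m\gamma^2/200}$ and $f_j=jk^{j^2}\xi$. Say that a lock is *opened* when one of its own open exits is read. We claim that fewer than $k^j$ reads open a shuffled lock of level $j$, of either content, with probability at most $f_j$. For $j=0$ no reads are made, so the claim holds.

Assume the claim for $j$, and consider fewer than $k^{j+1}$ reads in a lock of level $j+1$. Call an inner lock of level $j$ *opened early* if it is opened within the first $k^j-1$ reads made inside it. The shuffles inside an inner lock are independent of its content and of everything outside it. Apply the claim to the first inner lock touched, then to the second, and so on. The probability that any is opened early is at most $k^{j+1}f_j$. If none is opened early, fewer than $k$ are opened at all.

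Consider a modified experiment. The algorithm is told all shuffles inside the inner locks. Only the first $k$ inner locks opened show their true contents, and the others show zero. All exits of the outer lock show zero. The two experiments return the same rewards until an inner lock is opened early or the outer lock is opened.

Statement (∗) applies to the entire record of the modified experiment. Given that record, each outer exit that was read is open with probability at most $\xi$, by Hoeffding's inequality. The outer lock is therefore opened with probability at most $k^{j+1}(f_j+\xi)\le f_{j+1}$. This proves the claim.

*Conclusion.* Apply the same comparison to $\mathbb T$, which consists of stages of level $J$ and has no outer exits. In the modified experiment, (∗) bounds the probability of success by $1/2+\gamma/20$. The two experiments differ with probability at most $k^{J+1}f_J$, which is at most $\gamma/40$ by the choice of $m$. □

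PROOF OF THE LOWER BOUND IN THEOREM 6.1. Let $\Lambda=\log(1/\epsilon)$. Let $D$ be the largest positive integer with $K(\epsilon^{1/D})\ge\epsilon^{-D}$, or zero if there is none. Evaluating Equation (2) at $D+1$ gives $\Gamma(\epsilon)\le2(D+1)\Lambda$. Let $J=\lfloor D/(100(\beta+2))\rfloor$. It suffices to prove that

$$\log N(\epsilon)\ge(J+1)\Lambda/30. \tag{10}$$

If $J=0$, this follows from $N(\epsilon)\ge1/\epsilon$. Otherwise, build the tree with $\Delta=\epsilon^{1/D}$ and $k=\lceil\epsilon^{-1/10}\rceil$. The estimates below hold for all sufficiently small $\epsilon$.

Since $\Lambda\le\log K(\Delta)=O(\Delta^{-\beta})$, the number $\Delta$ tends to zero with $\epsilon$, and $X=\Lambda/\Delta$ satisfies $X\le\Delta^{-(\beta+2)}$. Hence $X^J\le\epsilon^{-1/100}$ and $J+1\le\Lambda$. The definitions of $\gamma$ and $m$ then give $1/\gamma\le X^3$ and $m+1\le X^{10}$. Therefore

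$$\frac{200L}{\Delta\gamma^2}=O\big(k^4X^{13+10J}\big)=O(\epsilon^{-0.63})<\frac1\epsilon. \tag{11}$$

In particular, $L\le1/\epsilon$, $\gamma\ge\epsilon$, and $K(\Delta)\ge L^3$.

Suppose that $2N^2<k^{J+1}$. Since $D\ge200J$,

$$\frac{16N^4L^5}{K(\Delta)}\le4\epsilon^{D-2J-7}\le\frac\gamma{40}.$$

By Lemmas 7.2 and 7.3, Lemma 7.1 applies with $\pi^*-\pi'\ge\gamma/10$. It gives a loss of at least $\Delta\gamma^2/(200L)$, which exceeds $\epsilon$ by Equation (11). Thus $N(\epsilon)^3\ge2N(\epsilon)^2\ge k^{J+1}$, and Equation (10) follows. □

The same embedding shows that curvature cannot be omitted. The tree we use is the standard one with a single rewarding leaf, as in Du et al. [9].

**PROPOSITION 7.1.** *If the curvature condition is removed from $\mathcal L$, then on $[0,1]^d$ we have $N(\epsilon)\ge\epsilon^{-d/20}$ for all sufficiently small $\epsilon$.*

PROOF. Let $\Delta=\epsilon^{1/3}$ and $L=\lceil d\log(1/\epsilon)\rceil+1$. Take a binary tree with $L-1$ layers of decision nodes, reward $-\Delta/8$ at the root, and reward $\Delta/8$ at one leaf. Repeat the proof of Lemma 7.1 without the entropy cost, using $\max\{v_1,v_2\}$ in place of $\log\frac12(e^{v_1}+e^{v_2})$. At a site of the root's type, the right-hand side of Equation (9) becomes $\Delta^2/32$ times the weight on the worse child. Elsewhere it is nonnegative.

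If all leaves showed zero, an algorithm's reads and answer would be independent of the shuffles. We may therefore take $\pi=1/2+2N^2/2^{L-1}$. For $N<\epsilon^{-d/20}$ and small $\epsilon$, this gives $\pi'\le3/4$. The loss is then at least $\Delta^2/(128L)>\epsilon$. □

## 8. Extensions and open issues.

Theorem 5.1 requires only the inequality $T\bar h\le\bar h+\bar\lambda$. If a policy $\mu$ has average cost $\lambda_\mu$ and a differential cost function $h_\mu$ with $T_\mu h_\mu=h_\mu+\lambda_\mu$, this pair satisfies the inequality. The controller therefore competes with every policy whose differential cost function has span at most $M$ and approximation error at most $\Delta$. This remains true when the partition represents $h^*$ poorly.

The upper bound in Theorem 6.1 uses the Lipschitz property of $h^*$, but not that of the costs or transitions. This property of $h^*$ is an assumption, and it does not follow from the other two. The lower bound holds even if a call reveals the base distributions in full.

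Several questions remain. We have not determined the constant that multiplies $\sqrt d$. The transitions in §7 make occasional long jumps, and we do not know whether the exponent is smaller for controlled diffusions with smooth coefficients. Nor do we know whether the lower bound of Theorem 6.1 holds for spaces of superpolynomial metric entropy. Finally, the controller discards its simulations after each period. Reusing them cannot improve the order of the worst-case exponent, but it might lead to a practical method.
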